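# Finite epistemic games for resilient equilibria with arbitrary message sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure $k$-resilient equilibria in concurrent games on finite graphs, where vertices are public and each player sees only the actions and messages of her neighbours. Bouyer and Thomasset reduced the case of one deviator and unbounded messages to a finite two-player game. For one deviator, we give a finite game that is correct for all payoffs and all message sets, even when there are no messages. For coalitions of any size and any communication graph, we show that a finite game still suffices when payoffs are $\omega$-regular or prefix-independent. Its size has no computable bound: for $k=2$ and safety objectives, constrained existence is $\Sigma^0_1$-complete. For reachability objectives the problem is always decidable, and it is NEXPTIME-complete when message sets are finite.

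## 1 Introduction

In a concurrent game on a graph, several players repeatedly choose actions at the same time, and their joint choice moves a token along an edge. Each player receives a payoff that depends on the infinite path followed by the token. A strategy profile is a Nash equilibrium if nobody gains by deviating alone. It is *$k$-resilient* [1] if no joint deviation of at most $k$ players benefits any one of them.

Equilibria are usually computed through a two-player game that records who may have deviated. This has been done for Nash equilibria with invisible actions [7] and with public signals [6], and for resilient equilibria with fully visible actions [9].

Bouyer and Thomasset [8], following Renault and Tomala [16], let each player observe only her neighbours in a directed graph. Players may attach arbitrary binary words to their actions. The main theorem of [8] says that a Nash equilibrium with payoff $p$ exists exactly when the first player, Eve, wins a finite *epistemic game* for $p$. Its proof rests on a fixed protocol: the witnesses of a deviation announce the culprit, and everybody relays the name.

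That protocol needs two assumptions. Messages must be long enough to carry a name, and the conclusion of [8] asks what can be done when names must be encoded in actions. There must also be only one deviator, since an accomplice could suppress or forge an accusation.

We keep public vertices and pure strategies, and allow any message sets and any $k$. Our results are as follows.

- For $k=1$, a finite epistemic game characterizes equilibria for all payoffs and all message sets. Its size is polynomial for a fixed number of players. This covers the message-free case left open in [8].
- For every $k$ and every communication graph, an equilibrium with payoff $p$ exists exactly when Eve wins some finite epistemic game, provided the payoffs have *finite index*. This includes all $\omega$-regular objectives and all prefix-independent payoffs, such as mean payoff.
- The size of this game has no computable bound. For $k=2$ and safety objectives, constrained existence is $\Sigma^0_1$-complete on a fixed graph with two arcs, even with the unbounded messages of [8].
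- The size has a computable bound for reachability objectives on any graph, and for any payoffs on graphs with nested neighbourhoods. Among undirected graphs, nesting is exactly the condition for decidability with $\omega$-regular objectives and $k\ge2$, when message sets are part of the input and isolated players may be added.

Several of our tools come from earlier work. Epistemic models and their homomorphisms were used for synthesis by Berwanger, Kaiser and Puchala [3], whose game is infinite in general. The winning condition adapts that of [9]. The treatment of nested graphs is the classical argument for hierarchical information [15, 3]. Berwanger and Ramanujam [4] study the detection of a single deviator when states are public. They suggest keeping one world per suspect and note that uncertainty only decreases. We use these two ideas, but none of their results.

Our lower bound combines information forks [15, 12], a two-player test for tilings [2], and repeated subdivision of the set of views [13]. Recent undecidability results for lossy links [5] and Byzantine tasks [17] concern specifications that mention hidden events or inputs. Here payoffs depend only on public vertices, which is why the finiteness theorem holds.

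Section 2 gives the model. Section 3 reduces the set of deviations to be considered. Section 4 builds the epistemic game and states the main theorem, and Section 5 treats complexity. The proofs are in the appendices.

## 2 Definitions

### 2.1 Concurrent games, graphs and messages

A *game* has a finite set $V$ of vertices, an initial vertex $v_0$, a set $P$ of $n$ players, and a finite set $\mathrm{Act}$ of actions. At $v$, player $a$ chooses from a nonempty set $\mathrm{Allow}(v,a)\subseteq\mathrm{Act}$, and a table $\mathrm{Tab}$ gives the next vertex. Each player has a function $\mathrm{payoff}_a:V^\omega\to\overline{\mathbb R}$.

A directed *communication graph* $G$ gives each player $a$ the set $N(a)\subseteq P\setminus\{a\}$ of players she sees. A player is *isolated* if she sees nobody and nobody sees her. Each player also has a nonempty, finite or countable *message set* $M_a$. A singleton means that she has no messages. Put $\mu=\max_a|M_a|$.

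A *letter* of $a$ at $v$ is an element of $L_a(v)=\mathrm{Allow}(v,a)\times M_a$. A *joint letter* $\ell$ consists of one letter per player, and $\mathrm{Tab}(v,\ell)$ ignores its messages. A *history* is a sequence $v_0\ell_0v_1\cdots v_t$ with $v_{i+1}=\mathrm{Tab}(v_i,\ell_i)$, and a *play* is an infinite such sequence. The *trace* of either is its sequence of vertices.

The *view* of $a$ consists of the trace and the letters of the players in $N(a)$. A *strategy* maps views to available letters. Letting $a$ also read her own past letters would change nothing, since she can recompute them as long as she follows her strategy.

A profile $\sigma$ determines one play, its *outcome*. For a history or play $g$, let $\mathrm{dev}(g)$ be the set of players who, at some round of $g$, play a letter other than the one $\sigma$ prescribes.

**Definition 1.** Let $1\le k\le n$. A profile whose outcome has payoff vector $p$ is a *$k$-resilient equilibrium* if $\mathrm{payoff}_d(g)\le p_d$ for every play $g$ and player $d$ with $|\mathrm{dev}(g)\cup\{d\}|\le k$.

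This is the usual notion, because a coalition $C$ can produce exactly the plays with $\mathrm{dev}(g)\subseteq C$. The model of [8] is the case $k=1$ and $M_a=\{0,1\}^*$.

### 2.2 An example

A witness $w$ sees three players $1,2,3$, and a judge sees only $w$. At $v_0$, each of $1,2,3$ may press a button. If none does, everybody gets $0$. Otherwise the play goes to $v_1$, where $w$ has $m$ actions, and then to $v_2$. There the judge names one of $1,2,3$, who gets $0$ while the other two get $1$. The witness and the judge always get $0$.

In a Nash equilibrium with payoff $0$, nobody presses, and the judge must identify a lone deviator from the letter of $w$ at $v_1$. Such an equilibrium exists if and only if $m\,|M_w|\ge3$. Thus bandwidth matters, and actions can replace messages. The way information travels must therefore be computed together with the equilibrium.

### 2.3 Payoffs, graphs and the decision problem

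An *objective* is a payoff with values in $\{0,1\}$. A *reachability* objective asks to visit a given set of vertices, and a *safety* objective asks to avoid one.

Fix a payoff vector $p$. For $h,h'\in V^+$, write $h\equiv h'$ if they end in the same vertex and
$$\mathrm{payoff}_d(h\rho)\le p_d\iff\mathrm{payoff}_d(h'\rho)\le p_d\qquad\text{for all }d\in P,\ \rho\in V^\omega .$$
Then $h\equiv h'$ implies $hv\equiv h'v$. The payoffs have *finite index at $p$* if $\equiv$ has finitely many classes. This holds whenever each payoff is an $\omega$-regular objective or is prefix-independent.

The graph $G$ is *nested* if the players can be listed as $a_1,\dots,a_n$ with $N(a_i)\subseteq N(a_j)\cup\{a_j\}$ for $i<j$. An undirected graph is nested if and only if it has no induced $2K_2$, $P_4$ or $C_4$. These are the *threshold graphs* [14, Chapter 1].

The *constrained existence problem* takes as input:

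- a game with an explicit table and $\omega$-regular objectives;
- the graph $G$, the integer $k$, and the numbers $|M_a|$, each in binary or equal to $\infty$;
- a Boolean formula on payoff vectors.

It asks whether some $k$-resilient equilibrium has a payoff that satisfies the formula.

## 3 Reduction to finitely many deviations per trace

A *model* $K$ is a set of *worlds*. Each world $w$ has a label $\mathrm{dev}(w)\subseteq P$ of size at most $k$. Each player $a$ has an equivalence $\approx_a$ on the worlds whose label does not contain $a$. The *suspects* of $K$ are
$$\mathrm{susp}(K)=\{d:\ |\mathrm{dev}(w)\cup\{d\}|\le k\text{ for some }w\in K\}.$$

A *morphism* $\varphi:K\to K'$ preserves every $\approx_a$ and satisfies $\mathrm{dev}(\varphi(w))\subseteq\mathrm{dev}(w)$. We write $K\le K'$ if one exists. Informally, the players know at least as much in $K$ as in $K'$. The relation $\le$ is transitive, and $K\le K'$ implies $\mathrm{susp}(K)\subseteq\mathrm{susp}(K')$. Let $K_\circ$ be the model with a single world, labelled $\emptyset$. Every model satisfies $K\le K_\circ$.

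A *prescription* $f$ at $(v,K)$ gives a letter $f_a(w)\in L_a(v)$ whenever $a\notin\mathrm{dev}(w)$, with $f_a$ constant on each $\approx_a$-class. For a joint letter $\ell$ at $v$, put
$$\mathrm{dev}(w,\ell)=\mathrm{dev}(w)\cup\{a\notin\mathrm{dev}(w):\ \ell_a\ne f_a(w)\}.$$
The *update* $K[f,v']$ consists of the pairs $(w,\ell)$ with $\mathrm{Tab}(v,\ell)=v'$ and $|\mathrm{dev}(w,\ell)|\le k$. For $a$ in neither label, $(w,\ell)\approx_a(w',\ell')$ means that $w\approx_aw'$ and that $\ell,\ell'$ agree on $N(a)$.

**Lemma 2.**

1. $K[f,v']\le K$.
2. If $\varphi:K\to K'$ is a morphism and $f$ is a prescription at $(v,K')$, then $f\circ\varphi$ is a prescription at $(v,K)$, and $K[f\circ\varphi,v']\le K'[f,v']$.
3. Let each $M'_a\subseteq M_a$ be nonempty and contain the messages used by $f_a$. Then $K[f,v']$ has a morphism to its submodel of pairs $(w,\ell)$ in which each $\ell_a$ has its message in $M'_a$.

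Fix a profile $\sigma$. The histories with trace $h$ and at most $k$ deviators form a model $H_h$, in which $\approx_a$ is equality of views. On any $K\subseteq H_h$, the profile $\sigma$ is a prescription. The update $K[\sigma,v']$ is then the submodel of $H_{hv'}$ made of the one-round extensions of members of $K$. Call $h$ *main* if it is the trace of a prefix of the outcome.

**Definition 3.** A *skeleton* of $\sigma$ is a family of finite submodels $K_h\subseteq H_h$ such that
$$K_{hv'}\subseteq K_h[\sigma,v']\le K_{hv'}\qquad\text{for all }h,v',$$
and such that, for main $h$, the only world of $K_h$ is the corresponding prefix of the outcome.

**Theorem 4.** There is a computable function $\beta$ such that the following holds for every profile $\sigma$.

1. Some skeleton satisfies $|K_{hv'}|\le|K_h|\,\big(|\mathrm{Act}|\cdot\min(|K_h|,\mu)\big)^n$ for all $h,v'$.
2. If $k=1$, some skeleton satisfies $|K_h|\le n$ for all $h$.
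3. If $G$ is nested, some skeleton satisfies $|K_h|\le\beta(n)$ for all $h$.

Item 2 takes the place of the fixed protocol of [8]. As in that paper, the witnesses of a lone deviator can treat all his deviations with a given trace as one. This requires no messages.

## 4 The epistemic game

### 4.1 Description

The game $\mathcal E$ is played by Eve and Adam from the state $(v_0,K_\circ)$. A round from a state $(v,K)$ has three steps.

1. Eve chooses a prescription $f$.
2. Adam chooses a vertex $v'$ with $K[f,v']\neq\emptyset$.
3. If $K[f,v']$ has an empty label, the next state is $(v',K_\circ)$. Otherwise Eve chooses a finite model $K'\ge K[f,v']$ with no empty label, and the next state is $(v',K')$.

The last step lets Eve make the players forget part of what they know.

Every strategy of Eve has exactly one outcome in which all models are $K_\circ$, called its *main play*. The strategy *wins for $p$* if its main play has payoff $p$ and, in every outcome, each player $d$ who is a suspect in all states gets at most $p_d$.

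The game $\mathcal E_B$ restricts Eve to models with at most $B$ worlds, taken up to isomorphism. It also restricts her prescriptions to the first $B$ messages of each $M_a$. She loses if she cannot move.

The restriction on messages costs her nothing. A prescription on $B$ worlds uses at most $B$ messages per player, and permuting $M_a$ changes the updates only by isomorphism. The game $\mathcal E_B$ is finite, and it is computable by Lemma 2(3).

### 4.2 Correctness and finiteness

**Proposition 5.**

1. If Eve wins $\mathcal E$ for $p$, there is a $k$-resilient equilibrium with payoff $p$. If she wins $\mathcal E_B$ with finite memory, there is one with finite memory that uses at most $B$ messages per player.
2. If $\sigma$ is a $k$-resilient equilibrium with payoff $p$, every skeleton of $\sigma$ gives Eve a strategy that wins $\mathcal E$ for $p$ and holds the model $K_h$ after each trace $h$ that it allows.

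We can now state the main result.

**Theorem 6.** For all games, communication graphs, message sets, $k$ and $p$, a $k$-resilient equilibrium with payoff $p$ exists if and only if Eve wins $\mathcal E$ for $p$. This is in turn equivalent to Eve winning the finite game $\mathcal E_B$ for $p$:

- **(a)** for some $B$, if the payoffs have finite index at $p$;
- **(b)** for $B=n$, if $k=1$;
- **(c)** for $B=\beta(n)$, if $G$ is nested;
- **(d)** for $B=|\mathrm{Act}|^{(n+1)^{|V|}}$, if all players have reachability objectives. If moreover $\mu$ is finite, $B=(\mu|\mathrm{Act}|)^{n|V|}$ also works.

Items (b) and (c) make no assumption on the payoffs.

Item (a) cannot be read off from Theorem 4, because skeletons may grow forever. Its proof uses Lemma 2: knowledge only improves along a skeleton, and better knowledge never removes an option. We summarize Eve's options by a subset of a fixed finite set. Once that subset stops growing, she can imitate the rest of the strategy while keeping a single model.

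## 5 Complexity analysis

Up to isomorphism, there are at most $B(2B)^{nB}$ nonempty models with at most $B$ worlds. Each state of $\mathcal E_B$ has at most $(B|\mathrm{Act}|)^{nB}$ prescriptions. In cases (b) and (c), the game therefore has polynomial size for a fixed number of players. For $k=1$ and unbounded messages, the game of [8] is smaller, since its protocol fixes the messages in advance.

**Theorem 7.** The constrained existence problem is recursively enumerable, and every positive instance has an equilibrium with finite memory and finitely many messages. The problem is decidable if $k=1$ or if $G$ is nested. For reachability objectives it is in 2-NEXPTIME, and in NEXPTIME when message sets are finite.

**Theorem 8.** Fix $k\ge2$. Let $G$ consist of two vertex-disjoint arcs and $k+9$ isolated players, and fix any message sets. Deciding whether a game has a $k$-resilient equilibrium with payoff $(0,\dots,0)$ is $\Sigma^0_1$-complete for safety objectives and NEXPTIME-hard for reachability objectives.

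Hence $B$ in Theorem 6(a) has no computable bound. The safety objective in the proof asks to avoid a sink, so undecidability also holds for Büchi, co-Büchi and mean-payoff games.

The reduction adds one symbol per round to the words that two observers receive. These words can serve as coordinates in a grid whose sides double at each round. The complying players must eventually stop and tile the grid.

**Theorem 9.** Fix $k\ge2$ and an undirected graph $G_0$. Restrict the constrained existence problem to graphs made of $G_0$ and any number of isolated players. This problem is decidable if and only if $G_0$ is a threshold graph. Otherwise it is undecidable already for safety objectives and no messages.

## 6 Conclusion

The finite abstraction of [8] extends to all message sets and, for payoffs of finite index, to all coalition sizes. With a second deviator, its size can no longer be bounded computably.

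Three questions remain open. For $k\ge2$, does every arena have one bound $B$ that serves all payoff functions? What is the exact complexity for reachability objectives with infinite message sets? What replaces Theorem 9 for directed graphs, or when every player is given unbounded messages?

## A Proofs for Section 3

### A.1 Proof of Lemma 2

For item 1, map $(w,\ell)$ to $w$.

For item 2, if $a\notin\mathrm{dev}(w)$ then $a\notin\mathrm{dev}(\varphi(w))$. So $f_a\circ\varphi$ is defined where it is needed, and it is constant on classes. Map $(w,\ell)$ to $(\varphi(w),\ell)$. A player outside $\mathrm{dev}(w,\ell)$ is outside $\mathrm{dev}(\varphi(w))$ and plays $f_a(\varphi(w))$, so she is outside $\mathrm{dev}(\varphi(w),\ell)$. Thus labels can only shrink, and the image is a world of $K'[f,v']$. The equivalences are preserved because $\varphi$ preserves them.

For item 3, choose maps $\nu_a:M_a\to M'_a$ that fix $M'_a$ pointwise, and apply them to the messages of $\ell$. Prescribed letters are unchanged, so labels can only shrink. Equal letters remain equal, so the equivalences are preserved. ∎

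### A.2 Proof of Theorem 4

We build $K_h$ by induction on $h$. Let $U=K_h[\sigma,v']$. If $hv'$ is main, keep only the prefix of the outcome. Its label is empty, so the constant map is a morphism. If $U$ is empty, let $K_{hv'}$ be empty. In the remaining case we need a small submodel of $U$ to which $U$ has a morphism.

**Item 1.** Apply Lemma 2(3) with $|M'_a|\le\min(|K_h|,\mu)$.

**Item 2.** We keep one history for each label occurring in $U$, and map every history to the kept one with the same label.

Let $t$ be the round at which $hv'$ leaves the trace of the outcome. Every history in $U$ equals the outcome before round $t$. At round $t$ it differs from the outcome in the letter of exactly one player $d$, and its label is $\{d\}$. By induction, all histories of $U$ labelled $\{d\}$ extend the same member of $K_h$. Hence they differ only in the last letter of $d$.

Let $g\approx_ag'$. If their labels are equal, so are their images. Otherwise let the labels be $\{d\}\ne\{d'\}$. At round $t$, the two histories differ in the letters of both $d$ and $d'$, so $a$ sees neither player. The map therefore leaves her view of $g$ and of $g'$ unchanged. It is a morphism.

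**Item 3.** Let $a_1,\dots,a_n$ witness nesting, and put $O_j=\bigcup_{i\le j}N(a_i)$. Then
$$N(a_j)\subseteq O_j\subseteq N(a_j)\cup\{a_j\}.$$
Let $E_j$ be the equivalence on $U$ of agreeing on all letters of the players in $O_j$. On histories where $a_j$ has not deviated, her view determines her letters, so $E_j$ coincides with $\approx_{a_j}$.

Each $E_{j+1}$ refines $E_j$. Form a tree with root $U$, the $E_j$-classes at level $j$, and the single histories at level $n+1$. The *kind* of a leaf is its label. The kind of an inner node is the set of kinds of its children. There are at most $\kappa_j$ kinds at level $j$, where $\kappa_{n+1}=2^n$ and $\kappa_j=2^{\kappa_{j+1}}$.

Keep the root and, below each kept node, one child of each kind that occurs. At most $\beta(n)=\prod_{j=1}^{n+1}\kappa_j$ leaves remain. Map the root to itself. If a node is mapped to a kept node $x$ of the same kind, map each of its children to the kept child of $x$ of the same kind. On leaves, this map preserves labels and every $E_j$. It is therefore a morphism. ∎

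## B Correctness of the epistemic game

Given a strategy of Eve, call a finite trace a *node* if it can occur under that strategy. A node determines Eve's current model and her next prescription.

### B.1 From Eve's strategies to equilibria

We prove Proposition 5(1). Let $K_h$ and $f_h$ be the model and prescription of a winning strategy at the node $h$. By induction on length, we define $\sigma$ together with morphisms $\psi_h:H_h\to K_h$, and show that $h$ is a node whenever $H_h\ne\emptyset$. Note that $H_h$ depends only on the values of $\sigma$ on shorter views. Initially both models are $K_\circ$.

Given $\psi_h$, let player $a$ play $(f_h)_a(\psi_h(g))$ on her view of any $g\in H_h$ with $a\notin\mathrm{dev}(g)$. This is well defined because $\psi_h$ preserves $\approx_a$. On her other views she plays arbitrarily. By Lemma 2(2),
$$H_{hv'}=H_h[f_h\circ\psi_h,v']\le K_h[f_h,v'].$$
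If the left side is nonempty, Adam may choose $v'$, and then $K_h[f_h,v']\le K_{hv'}$. Composition gives $\psi_{hv'}$.

Prefixes of the outcome of $\sigma$ have empty labels, and so do their images. The outcome thus follows the main play and has payoff $p$. Now let $g$ be a play with $|\mathrm{dev}(g)\cup\{d\}|\le k$. For every prefix $h$ of its trace, $d\in\mathrm{susp}(H_h)\subseteq\mathrm{susp}(K_h)$. Hence $\mathrm{payoff}_d(g)\le p_d$.

Suppose Eve plays in $\mathcal E_B$ with finite memory. Fix one morphism for each transition of $\mathcal E_B$. Player $a$ stores Eve's state, Eve's memory, and the $\approx_a$-class of $\psi_h(g)$. The old class and the letters she sees determine her class in the update, and the morphism sends that class into a single new class. So finite memory suffices, and only the first $B$ messages are needed. ∎

### B.2 From equilibria to Eve's strategies

We prove Proposition 5(2). At the node $h$, Eve plays the prescription $\sigma$ on $K_h$, and she answers $v'$ with $K_{hv'}$. This is legal, since only prefixes of the outcome have empty labels. The main play has payoff $p$.

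Consider an outcome of this strategy in which $d$ is always a suspect. Take all $g\in K_h$, for $h$ a prefix of its trace, such that $|\mathrm{dev}(g)\cup\{d\}|\le k$. These histories are closed under prefixes, and each level is finite and nonempty. König's lemma gives a play $g$ with the same trace and $|\mathrm{dev}(g)\cup\{d\}|\le k$. By resilience, $d$ gets at most $p_d$. ∎

Together with Theorem 4, this proves the first assertion of Theorem 6 and items (b) and (c). For (a) and (d), winning $\mathcal E_B$ implies winning $\mathcal E$, so only one direction remains. Fix an equilibrium with payoff $p$, a skeleton as in Theorem 4(1), and the resulting winning strategy $\zeta$. By Lemma 2(1),
$$K_u\le K_h\quad\text{whenever the node }u\text{ extends }h.\tag{1}$$

### B.3 Payoffs of finite index

We prove Theorem 6(a). Let $Q$ be the finite set of classes of $\equiv$, and write $[h]$ for the class of $h$. For $q=[h]$, write $v_q$ for the last vertex of $h$, and $qv'$ for $[hv']$.

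Let $K$ be a finite nonempty model with no empty label. Call $(q,K)$ *good* if Eve has a strategy from $(v_q,K)$ such that:

- the sizes of all its models have a common finite bound;
- if an outcome has trace $v_q\rho$ and $d$ is a suspect in all its states, then $\mathrm{payoff}_d(h\rho)\le p_d$ for $h\in q$.

A non-main node $h$ of $\zeta$ is *bad* if $([h],K_h)$ is not good.

**Lemma 10.** There is no bad node.

*Proof.* Let $A(K)\subseteq Q\times2^V$ be the set of pairs $(q,S)$ for which some prescription $f$ at $(v_q,K)$ has the following property:

> for each $v'\notin S$ with $K[f,v']\ne\emptyset$, there is $K'\ge K[f,v']$ such that $(qv',K')$ is good.

By Lemma 2(2), $K_1\le K_2$ implies $A(K_1)\supseteq A(K_2)$.

Suppose bad nodes exist. Choose one, $h$, that minimizes $|\mathrm{susp}(K_h)|-|A(K_h)|$. This is possible because $Q$ is finite. Put $K=K_h$. By (1) and minimality, every bad node $u$ extending $h$ satisfies
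$$\mathrm{susp}(K_u)=\mathrm{susp}(K)\quad\text{and}\quad A(K_u)=A(K).\tag{2}$$
For such $u$, let $S_u=\{v':uv'\text{ is a bad node}\}$. The move of $\zeta$ at $u$ shows that $([u],S_u)\in A(K_u)$. Hence $([u],S_u)\in A(K)$.

For each pair in $A(K)$, fix a witnessing prescription, its models $K'$, and strategies showing that they are good. There are finitely many of these strategies, so their models have a common size bound.

Eve now plays from $(v_{[h]},K)$. She maintains the invariant that her model is $K$ and that $h$, extended by Adam's choices so far, is a bad node $u$. She plays the prescription $f$ fixed for $([u],S_u)$.

- If Adam chooses $v'\in S_u$, she answers with $K$ again. This is legal by Lemma 2(1), and it preserves the invariant.
- If Adam chooses $v'\notin S_u$, she answers with the fixed model $K'$ and follows its fixed strategy forever.

This strategy uses models of bounded size. Let $d$ be a suspect in all states of one of its outcomes. If the second case occurs, goodness of $([uv'],K')$ bounds the payoff of $d$ by $p_d$.

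Otherwise, $h$ extended by all of Adam's choices is the trace of an outcome of $\zeta$. Since $d\in\mathrm{susp}(K)$, she is a suspect in that outcome from $h$ on by (2), and before $h$ by (1). As $\zeta$ wins, her payoff is again at most $p_d$.

So $([h],K)$ is good, a contradiction. ∎

It remains to treat the main play. Associate with each main node $h$ the pair $([h],v^+)$, where $v^+$ is the next vertex of the main play. For each of the finitely many pairs that occur, choose a representative main node $\hat h$.

At $h$, Eve plays the prescription of $\zeta$ at $\hat h$. The trace of the main play is unchanged. If Adam leaves it for $v'$, she answers with $K_{\hat hv'}$. Since $[hv']=[\hat hv']$, Lemma 10 gives her a bounded strategy that meets the winning condition from there. Only finitely many such strategies are needed, so she wins some $\mathcal E_B$. ∎

### B.4 Reachability objectives

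We prove Theorem 6(d). Call a state $(v,K)$ *safe* if $v$ is not in the target of any $d\in\mathrm{susp}(K)$ with $p_d=0$. A strategy that visits only safe states, and whose main play has payoff $p$, is winning.

Every state reached by $\zeta$ is safe. Otherwise some history $g$ with $|\mathrm{dev}(g)\cup\{d\}|\le k$ and $p_d=0$ visits the target of $d$. Continuing $g$ according to $\sigma$ contradicts resilience.

Choose one representative main node for each pair (current vertex, next vertex) of the main play. At main nodes, Eve uses the prescription of the representative. When Adam leaves the main play, she follows $\zeta$ below that representative, with one change.

Suppose the next node $u$ ends in the same vertex as a non-main proper prefix $u'$ of $u$. Then she answers with $K_{u'}$, which is legal by (1), and continues as $\zeta$ does from $u'$.

All states remain safe, and every node used lies at most $|V|$ rounds below a main node. By Theorem 4(1) and induction, a model $i$ rounds below a main node has at most $|\mathrm{Act}|^{(n+1)^i-1}$ worlds. If $\mu$ is finite, it also has at most $(\mu|\mathrm{Act}|)^{ni}$ worlds. This completes the proof of Theorem 6. ∎

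## C Complexity analysis

### C.1 Proof of Theorem 7

For $\omega$-regular objectives, winning $\mathcal E_B$ for $p$ is an $\omega$-regular condition on individual outcomes. Indeed, the requirement on the main play reads: if all models are $K_\circ$, then the payoff is $p$. Finite games with such conditions are effectively solvable, and the winner has a finite-memory strategy [10].

Enumerate all $B$ and all admissible $p$. Theorem 6(a) and Proposition 5(1) give the first assertion. Items (b) and (c) give the second.

For reachability objectives, guess an admissible $p$ and the finite description of the strategy of Section B.4. It has at most $|V|^{|V|+3}$ entries. Each entry consists of a state of $\mathcal E_B$, a prescription and, for every choice of Adam, a next state with a morphism. Check that:

- all states are safe and all moves are legal;
- every next state has an entry;
- the moves between states with model $K_\circ$ contain a lasso from $v_0$ with payoff $p$.

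A lasso of polynomial length suffices, since it only has to visit at most $n$ targets. By Lemma 2(3), each morphism needs to be given only on the first $B$ messages of each player. Any description that passes these checks yields a winning strategy. With the bounds of Theorem 6(d), the procedure takes doubly exponential time, and exponential time if $\mu$ is finite. ∎

### C.2 The tiling game

A *fork* consists of distinct players $a,b,d,e$ and a player $z$, possibly equal to $a$ or $e$, such that:

- $d\in N(a)\setminus N(b)$ and $e\in N(b)\setminus N(a)$;
- $d\in N(z)$, and either $z=e$ or $z\notin N(a)\cup N(b)$;
- every player in $(N(a)\cup N(b))\setminus\{d,e\}$ has a singleton message set.

**Proposition 11.** Fix $k\ge2$, and fix a graph and message sets with a fork and at least $k+9$ isolated players. The existence of a $k$-resilient equilibrium with payoff $(0,\dots,0)$ is $\Sigma^0_1$-hard for safety objectives and NEXPTIME-hard for reachability objectives.

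A *tiling system* has a finite set $T$ of tiles and, for each direction $i\in\{1,2\}$, a relation $R_i\subseteq T^2$ and sets $T_i^{\rm first},T_i^{\rm last}\subseteq T$. A *solution* is a map $\theta:\{0,\dots,m_1\}\times\{0,\dots,m_2\}\to T$ such that:

- consecutive tiles in direction $i$ are related by $R_i$;
- tiles with $i$-th coordinate $0$ lie in $T_i^{\rm first}$, and those with $i$-th coordinate $m_i$ lie in $T_i^{\rm last}$.

By the standard encoding of Turing machine computations [11], the existence of a solution is $\Sigma^0_1$-hard. Given $t\ge1$ in unary, the existence of one with $m_1,m_2<2^t$ is NEXPTIME-hard.

**Frames.** For words $x,x'$ of equal length over $\mathbb Z_4$, write $x\rightsquigarrow x'$ if every symbol of $x'-x$ is $0$ or $1$. A *frame* is a tuple $\eta=(x_1,x_1',x_2,x_2')\in\mathbb Z_4^4$ with $x_i\rightsquigarrow x_i'$ for $i=1,2$. There are five *types* $1,2,c_0,c_1,c_2$, with projections
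$$\pi_1\eta=x_1,\quad\pi_2\eta=x_2,\quad\pi_{c_0}\eta=(x_1,x_2),\quad\pi_{c_1}\eta=(x_1',x_2),\quad\pi_{c_2}\eta=(x_1,x_2').$$
We read a word of frames as a tuple of four words, and project it symbol by symbol.

**Claims and reports.** A *value* of type $1$ or $2$ is a subset of $\{\mathrm{first},\mathrm{any},\mathrm{last}\}$. A value of type $c_j$ is either $\mathrm{out}$ or a tile with two bits. A *claim* is either $\mathrm{none}$ or a type together with a value of that type. A *report* $r$ gives a value $r_\tau$ for every type $\tau$, subject to the following rules for $i=1,2$.

- **(R1)** If $\mathrm{any}\in r_1\cap r_2$, then $r_{c_0}\ne\mathrm{out}$.
- **(R2)** Suppose $r_{c_0}\ne\mathrm{out}$. Its tile lies in $T_i^{\rm first}$ if $\mathrm{first}\in r_i$, and in $T_i^{\rm last}$ if $\mathrm{last}\in r_i$.
- **(R3)** Suppose $r_{c_0}$ and $r_{c_i}$ are distinct and neither is $\mathrm{out}$. Then their tiles, in this order, are related by $R_i$, their $i$-th bits differ, and their other bits agree.

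**Players and actions.** The vertices are $\mathsf{grow}$, which is initial, $\mathsf{test}$, and two sinks $\bot$ and $\top$. Every player's objective is to avoid $\bot$.

Among the isolated players, choose a *timer*, $k-2$ *extras*, and ten *tags*. The tags are named $(i,\mathrm{first})$, $(i,\mathrm{any})$, $(i,\mathrm{last})$ for $i=1,2$, and $c_0,c_1,c_2,\mathrm{diag}$. At both non-sink vertices, $d$, $e$, the tags and the extras each choose to be *idle* or *active*. The remaining choices are as follows.

- At $\mathsf{grow}$, an active $d$ chooses a pair $(\tau,\xi)$, where $\tau$ is a type and $\xi$ is in the range of $\pi_\tau$. An active $e$ chooses a frame $\eta$.
- At $\mathsf{grow}$, player $z$ chooses a bit $\gamma$. If $z=e$, she does so only when idle. The timer chooses *go* or *stop*.
- At $\mathsf{test}$, player $a$ chooses a claim and player $b$ chooses a report $r$.

In all other cases a player has a single action.

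**Transitions.** A *team* consists of all the extras and one of the pairs below, so it has exactly $k$ members. We name a team by its pair.

| Team | Condition at $\mathsf{grow}$ | Condition at $\mathsf{test}$ |
|---|---|---|
| $d,\ e$ | $\xi=\pi_\tau\eta$ | the claim is $\mathrm{none}$, or $(\tau,r_\tau)$ for some $\tau$ |
| $d,\ (i,\mathrm{first})$ | $\tau=i$ and $\xi=2\gamma$ | the claim is some $(i,F)$ with $\mathrm{first}\in F$ |
| $d,\ (i,\mathrm{any})$ | $\tau=i$ and $\xi\in\{2\gamma,2\gamma+1\}$ | the claim is some $(i,F)$ with $\mathrm{any}\in F$ |
| $d,\ (i,\mathrm{last})$ | $\tau=i$ and $\xi=2\gamma+1$ | the claim is some $(i,F)$ with $\mathrm{last}\in F$ |
| $d,\ c_j$ | $\tau=c_j$ | the claim has type $c_j$ |
| $e,\ \mathrm{diag}$ | $x_1=x_1'$ and $x_2=x_2'$ | $r_{c_0}=r_{c_1}=r_{c_2}$ |

From either non-sink vertex, the play goes to $\top$ if more than $k$ players are active. Otherwise, it goes to $\bot$ if the active players do not form a team. When they form a team:

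- from $\mathsf{grow}$, the play goes to $\bot$ if the condition fails. If it holds, the play stays at $\mathsf{grow}$ on *go* and moves to $\mathsf{test}$ on *stop*;
- from $\mathsf{test}$, the play goes to $\bot$ if the condition holds, and to $\top$ if it fails.

The number of players is fixed, so the table has size polynomial in $|T|$.

### C.3 From solutions to equilibria

**Lemma 12.** If there is a solution with $m_1,m_2<2^t$, where $t\ge1$, then there is a $k$-resilient equilibrium with payoff $0$ in which the timer first stops at round $t$.

*Proof.* For $0\le j<2^u$, the *code* of $j$ of length $u$ is the word whose $s$-th symbol is $\lfloor j/2^{u-s}\rfloor\bmod4$, for $1\le s\le u$. The parities of its symbols are the binary digits of $j$, so distinct numbers have distinct codes. If $\gamma=j\bmod2$, appending $2\gamma$ gives the code of $2j$, and appending $2\gamma+1$ gives the code of $2j+1$.

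If the codes of $j$ and $j'$ are related by $\rightsquigarrow$, then $j'-j\in\{0,1\}$. Indeed, by induction on the length, $\lfloor j'/2\rfloor-\lfloor j/2\rfloor\in\{0,1\}$. Hence $-1\le j'-j\le3$, and the last symbols give $j'-j\equiv0$ or $1\pmod4$.

For $x\in\mathbb Z_4^t$, let $\Phi(x)$ contain $\mathrm{any}$ exactly when $x$ is a code, $\mathrm{first}$ exactly when it codes $0$, and $\mathrm{last}$ exactly when it codes $2^t-1$. If $x_1,x_2$ code $j_1,j_2$, put $\hat\jmath_i=\min(j_i,m_i)$ and
$$\Theta(x_1,x_2)=\big(\theta(\hat\jmath_1,\hat\jmath_2),\ \hat\jmath_1\bmod2,\ \hat\jmath_2\bmod2\big).$$
Otherwise put $\Theta(x_1,x_2)=\mathrm{out}$. The profile ignores messages and is defined as follows.

- Every player who can be idle is always idle. The timer stops at round $t$.
- If the previous action of $d$ was $(i,\xi)$ with $i\in\{1,2\}$, player $z$ plays $\gamma=\xi\bmod2$. Otherwise she plays $0$.
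- If the $t$ actions of $d$ have one common type $\tau$ and spell the word $y$, player $a$ claims $(\tau,\Phi(y))$ or $(\tau,\Theta(y))$, according to the type. Otherwise she claims $\mathrm{none}$.
- If $e$ has played a word of frames $(x_1,x_1',x_2,x_2')$ of length $t$, player $b$ reports
$$\big(\Phi(x_1),\ \Phi(x_2),\ \Theta(x_1,x_2),\ \Theta(x_1',x_2),\ \Theta(x_1,x_2')\big).$$
Otherwise she makes any report.

The displayed report satisfies (R1) and (R2) by construction. It satisfies (R3) by the property of codes proved above.

Consider a play with at most $k$ deviators. Only deviators are active, so at most $k$ players are active in any round. Unless the play goes to $\bot$ at once, the deviators form a team, and no other team can be active later. Players $a$, $b$ and the timer then comply. So does $z$, whenever the team's condition mentions $\gamma$.

The play thus reaches $\bot$, or it reaches $\mathsf{test}$ after $t$ rounds. In the latter case, the teams with tags $(i,\mathrm{first})$, $(i,\mathrm{any})$ and $(i,\mathrm{last})$ have spelled the code of $0$, some code, and the code of $2^t-1$, respectively. Their tests hold by the definition of $\Phi$. The other three kinds of test hold directly by the strategies of $a$ and $b$.

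Every play with at most $k$ deviators therefore reaches $\bot$ and gives everybody $0$. ∎

### C.4 From equilibria to solutions

**Lemma 13.** In a $k$-resilient equilibrium with payoff $0$, there is a first round $t$ at which the timer stops if the play is still at $\mathsf{grow}$. Moreover, there is a solution with $m_1,m_2<2^t$.

*Proof.* A *run* of a team is a history in which its members are always active, send a fixed message, and satisfy their condition at $\mathsf{grow}$, while all other players comply. Each player uses the same fixed message in all teams.

After a run that has not reached a sink, no player outside the team is prescribed an active action. Otherwise the team could reach $\top$ and gain. The team can therefore extend a run at $\mathsf{grow}$ by any choice that meets its condition.

The timer sees only vertices. If she never stopped, the team $\{d,e\}$ could stay at $\mathsf{grow}$ forever and gain. So she stops at the same round $t$ in all runs. The condition at $\mathsf{test}$ must then hold in every run.

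*What the players see.* At $\mathsf{grow}$, only $d$, $e$, $z$ and isolated players have several actions. By the definition of a fork, every player in $N(a)\setminus\{d\}$ or $N(b)\setminus\{e\}$ has a single letter there. Consequently:

- over all runs of teams containing $d$, the claim of $a$ depends only on the actions of $d$;
- over all runs of teams containing $e$, the report of $b$ depends only on the frames of $e$.

In runs of teams made of $d$ and a tag, every deviator other than $d$ is isolated. So the bit of $z$ depends only on the previous actions of $d$, and not on the tag.

*Two paths.* Fix $i\in\{1,2\}$. Let $X_i^u\subseteq\mathbb Z_4^u$ be the set of words spelled by $d$ in the $u$-round runs with tag $(i,\mathrm{any})$. Let $\gamma(y)$ be the bit of $z$ after such a word $y$. Its two extensions are
$$y^-=y\cdot(2\gamma(y)),\qquad y^+=y\cdot(2\gamma(y)+1).$$
The run with tag $(i,\mathrm{first})$ always takes $y^-$, and the run with tag $(i,\mathrm{last})$ always takes $y^+$.

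We show that, for $u\le t$, the words of these two runs are the first and last terms of a sequence $y_0\rightsquigarrow\cdots\rightsquigarrow y_m$ in $X_i^u$ with $m<2^u$. For $u=0$, take the empty word.

For the inductive step, replace $y_0$ by $y_0^-,y_0^+$. For $j\ge1$, replace $y_j$ by $y_j^-,y_j^+$ if $\gamma(y_j)\ne\gamma(y_{j-1})$, and by $y_j^+$ alone otherwise. We always have $y^-\rightsquigarrow y^+$. From $y_{j-1}^+$ to the next term, the last symbol stays the same, or goes from $1$ to $2$, or goes from $3$ to $0$. So the new sequence has the required form, with at most twice as many terms.

Write $y^i_0,\dots,y^i_{m_i}$ for the sequence obtained at $u=t$.

*The array.* The tests of the teams $\{d,c_j\}$ force $a$ to claim some $(c_j,\Theta_j(y))$ after every word $y\in(\mathbb Z_4^2)^t$ of type $c_j$. Likewise, after $y\in X_i^t$ she claims some $(i,\Phi_i(y))$, where
$$\mathrm{any}\in\Phi_i(y),\qquad\mathrm{first}\in\Phi_i(y^i_0),\qquad\mathrm{last}\in\Phi_i(y^i_{m_i}).$$

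Let $r$ be the report of $b$ after a word of frames $\eta=(x_1,x_1',x_2,x_2')$. For each type $\tau$, the team $\{d,e\}$ has a run in which $e$ plays $\eta$ and $d$ plays $\pi_\tau\eta$ with type $\tau$. The tests of these runs give
$$r_{c_j}=\Theta_j(\pi_{c_j}\eta),\qquad r_i=\Phi_i(x_i)\ \text{ whenever }x_i\in X_i^t.$$
The tests of the team $\{e,\mathrm{diag}\}$ then give $\Theta_0=\Theta_1=\Theta_2$.

Put $\lambda(j_1,j_2)=\Theta_0(y^1_{j_1},y^2_{j_2})$. Apply (R1)–(R3) to the words of frames formed from equal or consecutive terms of the two sequences. No entry of $\lambda$ is $\mathrm{out}$, and the border conditions hold. Two consecutive entries in direction $i$ are either equal, or have $R_i$-related tiles and bit pairs that differ exactly in bit $i$.

In particular, bit $i$ depends only on $j_i$. Two consecutive lines across direction $i$ are identical if they have the same bit $i$, and are $R_i$-related everywhere otherwise. In each direction, keep one line from each maximal interval on which that bit is constant. The tiles that remain form a solution. ∎

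### C.5 Conclusion

*Proof of Proposition 11.* Lemmas 12 and 13 give the result for safety objectives.

For reachability objectives, replace $\mathsf{grow}$ by a chain of $t$ copies leading to $\mathsf{test}$, ignore the timer, and give every player the target $\top$. Every play now ends in a sink, so reaching $\top$ is the same as avoiding $\bot$. The proofs of both lemmas apply with this fixed $t$. Hence an equilibrium with payoff $0$ exists if and only if there is a solution with $m_1,m_2<2^t$. ∎

*Proof of Theorem 8.* Name the players so that $N(a)=\{d\}$ and $N(b)=\{e\}$, and take $z=a$. This is a fork for any message sets, so Proposition 11 applies. Membership in $\Sigma^0_1$ follows from Theorem 7. ∎

*Proof of Theorem 9.* Adding isolated players to a threshold graph leaves it nested, so Theorem 7 gives decidability.

If $G_0$ is not a threshold graph, give every player a singleton message set. There are three cases.

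- An induced $2K_2$ with edges $ad$ and $be$ gives a fork with $z=a$.
- An induced path $a,d,e,b$ gives a fork with $z=a$.
- An induced cycle $a,d,e,b$ gives a fork with $z=e$.

In each case, add $k+9$ isolated players and apply Proposition 11. ∎
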